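\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\def\proof{{\noindent\bf Proof.}\quad}
\def\tr{\mathrm{tr}}
\def\var{\mathrm{var}}
\def\diag{\mathrm{diag}}
\def\off{\mathrm{off}}
\def\KL{\mathrm{KL}}
\def\TV{d_{\mathrm{TV}}}
\def\cA{\mathcal{A}}
\def\cL{\mathcal{L}}
\def\cT{\mathcal{T}}

\title{\bf The Cost of an Unknown Center for\\ High Dimensional Spatial Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Spatial signs about the true center of an elliptical distribution are
independent and free of the radial law, but the center is rarely known.
We ask how many such signs can be reproduced, with vanishing total
variation error, from $n$ observations in dimension $p$ as
$n,p\to\infty$. If $p=o(n^2)$, a randomized recentering reproduces
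$m=n-o(n)$ of them, uniformly over all centers, scatter matrices
$\Sigma$ and radial laws on $(0,\infty)$. The same holds for arbitrarily
large $p$ if the sphericity index $p\,\tr(\Sigma^2)/\tr^2(\Sigma)-1$ is
$o(n)$. Both orders are sharp. If $p/n^2\to\infty$ and the index may be
of larger order than $n$, no method reproduces more than $n/2+o(n)$
signs uniformly in the center and scatter, even for multivariate $t$
data with known degrees of freedom. Disjoint pairwise differences attain
this bound. As an application, for some $m=n-o(n)$, every sphericity test
based on $m$ known-center signs has an unknown-center version with the
same asymptotic size and no smaller asymptotic power, at any growth rate
of $p$.

\vspace{0.2cm}\noindent{\bf Key words}: Elliptical distribution; Large
$p$, small $n$; Le Cam deficiency; Pairwise differences; Recursive
residuals; Spatial sign; Sphericity test.
\end{abstract}

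\section{Introduction}

Consider $n$ observations from the elliptical model
\begin{equation}\label{model}
X_i=\theta+R_i\Sigma^{1/2}u_i,\qquad i=1,\ldots,n.
\end{equation}
Here $\Sigma$ is a positive definite $p\times p$ matrix, the $u_i$ are
uniform on the unit sphere, the $R_i$ have a common law $F$ on
$(0,\infty)$, and all these variables are independent. Write
$U(x)=x/\|x\|$. The \emph{oracle signs} $U(X_i-\theta)$ are independent.
Their common law $\cA_\Sigma$, the angular central Gaussian law, does not
involve $F$. This is the basis of sign methods for scatter, and in
particular of sign tests for
\begin{equation}\label{test}
H_0:\Sigma\propto I_p\quad\text{versus}\quad H_1:\Sigma\not\propto I_p.
\end{equation}
In practice $\theta$ is unknown. For fixed $p$ this matters little: under
moment conditions, an estimated center leaves the limit law of the sign
covariance matrix unchanged (D\"urre, Vogel and Tyler 2014).

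High dimensions are different. For oracle signs there are limit theorems
for sphericity statistics at any growth rate of $p$ (Paindaveine and
Verdebout 2016) and for extreme angles (Cai, Fan and Jiang 2013). But Zou
et al.\ (2014) found that centering at the spatial median biases the sign
test of (\ref{test}). Their correction needs $p=O(n^2)$ and conditions on
inverse moments of $F$. Banerjee and Ghosh (2024) report inflated sizes
for other tests with an estimated center. To our knowledge, the existing
remedies treat one statistic at a time; see Feng (2026) for an overview.

Pairwise differences remove the center without estimating it (D\"umbgen
1998; Sirki\"a et al.\ 2009). Feng (2015) built sphericity tests on
$U_{ij}=U(X_i-X_j)$ in order to escape the restriction $p=O(n^2)$.
Disjoint differences have exactly the law of oracle signs, but there are
only $\lfloor n/2\rfloor$ of them. Overlapping differences depend on $F$,
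even in the limit. For $X_i=s_iZ_i$ with independent scales $s_i$ of a
fixed law and standard normal $Z_i$, the mean of $U_{12}^TU_{13}$ tends to
$E[s_1^2\{(s_1^2+s_2^2)(s_1^2+s_3^2)\}^{-1/2}]$. This equals the value
$1/2$ given in Lemma 1 of Feng (2015) only for constant scales.

This leaves two questions. Does the barrier at $p\asymp n^2$ belong to the
spatial median, or to the problem? And beyond it, can one do better than
halve the sample? We answer both for the joint law of the signs, and thus
for all sign procedures taken together. For $p=o(n^2)$ the unknown center
costs only $o(n)$ observations, with no condition on $F$ or $\Sigma$. For
$p/n^2\to\infty$ it costs half of the sample in the worst case, so
pairwise differences are optimal. We also find how this threshold changes
when $\Sigma$ is restricted to a neighbourhood of sphericity. It follows
that, for sign tests of (\ref{test}), the cost is $o(n)$ observations at
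every growth rate of $p$.

Our criterion is the deficiency of Le Cam (1964). Axelrod et al.\ (2022)
use it in a similar way to count the samples that can be simulated from a
given sample. For normal data, Helmert's transformation removes the
center at the cost of one observation; Elton and Gardner (2022) contrast
this with pairing. Our construction is a randomized version of weighted
recursive residuals (Brown, Durbin and Evans 1975). The difficulty is
that the correct weights depend on the unobserved radii.

\section{Reproducing high-dimensional spatial signs}
\subsection{Recursively centered signs}

As in Zou et al.\ (2014) and Feng (2015), departure from sphericity is
measured by
\[
\delta(\Sigma)=\frac{p\,\tr(\Sigma^2)}{\tr^2(\Sigma)}-1\in[0,p-1].
\]
A \emph{simulator} $\cT$ is a randomized map from $X=(X_1,\ldots,X_n)$ to
$m$ unit vectors. Given a bound $\Delta$ on the index, define
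\[
\mathcal D_n(m)=\inf_{\cT}\ \sup_{\theta,\,F,\ \delta(\Sigma)\le\Delta}
\TV\{\cL(\cT X),\cA_\Sigma^{\otimes m}\},
\qquad
\lambda_n=\min\Big(\frac{p}{n^2},\frac{\Delta}{n}\Big),
\]
where $\cL$ denotes the law and $\TV$ the total variation distance. Both
$p$ and $\Delta$ depend on $n$. The choice $\Delta=p$ leaves $\Sigma$
unrestricted and gives $\lambda_n=p/n^2$.

We now construct a simulator. Enlarging $\Delta$ if necessary, assume
$\Delta\ge1$. Fix small $\kappa,\alpha>0$ and a large $K\ge8$, and put
$m=\lfloor(1-2\kappa-4\alpha)n\rfloor$. Throughout the paper, symbols
$\xi$ denote standard normal variables, symbols $\eta$ denote uniform
signs $\pm1$, and symbols $\chi$ denote copies of $\|Z\|/\sqrt p$ with
$Z\sim N(0,I_p)$. They are generated independently.

\medskip\noindent{\it Step 1 (a quadratic form for measuring radii).}
\begin{itemize}
\item[(a)] If $p\le n\Delta$, let $q=\min(p,\lfloor c_0\kappa n\rfloor)$,
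where $c_0$ is a small absolute constant. Let $x_{[q]}$ denote the first
$q$ coordinates of $x$. Compute Tyler's (1987) estimator $\hat\Sigma$
from these coordinates of $\lfloor\kappa n\rfloor$ disjoint differences,
and put $Q(x)=x_{[q]}^T\hat\Sigma^{-1}x_{[q]}$.
\item[(b)] If $p>n\Delta$, let $q=\lceil p/\Delta\rceil$ and
$Q(x)=\|Wx\|^2$, where $W$ is a $q\times p$ standard normal matrix.
\end{itemize}
In both cases set $L=\log\min(q,nq/p)$ and $\tau^2=\sqrt L/q$.

\medskip\noindent{\it Step 2 (an initial center and its error size).}
Take new disjoint pairs of observations, numbered
$j=0,\ldots,\lfloor\alpha n\rfloor$, with midpoints $c_j$ and
half-differences $h_j$. For $j\ge1$ take weights
$w_j\propto e^{\xi_j}/Q(h_j)$ that sum to one. Put
\[
V=e^{\tau\xi'}Q\Big(\sum_{j\ge1}w_jh_j\Big),\qquad
\hat\theta_0=\sum_{j\ge1}w_jc_j+
\Big\{\frac{Ve^{\tau\xi''}}{Q(h_0)}\Big\}^{1/2}h_0,\qquad V_0=2V.
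\]

\noindent{\it Step 3 (removal of small radii).}
Let $\psi(x)=\sin^2[\frac\pi2\min\{1,(x-1)_+\}]$. Retain each unused
observation $X_i$ with probability
$\psi\{KQ(X_i-\hat\theta_0)/(nV_0)\}$. Relabel the first $m$ retained
observations as $X_1,\ldots,X_m$.

\medskip\noindent{\it Step 4 (recursive centering).}
With fresh random variables, for $k=1,\ldots,m$ put
\begin{align*}
\tilde Y_k&=\chi_ke^{\tau\xi_k}(X_k-\hat\theta_{k-1}),&
\hat\gamma_k&=\min\{1/2,\ V_{k-1}/Q(\tilde Y_k)\},\\
\hat\theta_k&=\hat\theta_{k-1}+\hat\gamma_k\tilde Y_k,&
V_k&=(1-\hat\gamma_k)V_{k-1}.
\end{align*}
If $p\le n/K^4$, use $\hat\gamma_k=0$ instead. The output is
$\eta_kU(X_k-\hat\theta_{k-1})$, $k=1,\ldots,m$. If any step cannot be
carried out, the output is arbitrary.

\begin{thm}\label{upper}
Suppose that $n,p\to\infty$ and $\lambda_n\to0$. Then there is a sequence
$m=n-o(n)$ with $\mathcal D_n(m)\to0$. It is attained by Steps 1--4 for
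suitable sequences $\kappa,\alpha\to0$ and $K\to\infty$ that do not depend
on $(\theta,\Sigma,F)$.
\end{thm}

Thus any statistic of the output has, up to a uniformly vanishing error,
the law it would have for $m$ oracle signs. This applies equally to sums,
maxima, extreme eigenvalues and scatter estimators, and to their joint
laws. No bias correction is needed. The law $F$ may change with $n$, may
have atoms, and need not have any positive or negative moment.

Informally, Step 1 determines each squared radius to relative accuracy
about $q^{-1/2}$. The resulting errors in the gains $\hat\gamma_k$ perturb
the Gram matrix of the whitened signs by the same order. The random signs
$\eta_k$ hide this perturbation when it is below the sampling noise
$(n/p)^{1/2}$ of that matrix. The condition is $p/(nq)\to0$.

\subsection{Optimality of pairwise differences}

A difference of two independent spherical vectors is spherical. Hence
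$U_{12},U_{34},\ldots$ are independent with law $\cA_\Sigma$, for every $F$
and $p\ge2$. The next result shows that, beyond the threshold, this cannot
be improved by any fixed fraction of the sample.

\begin{thm}\label{lower}
Let $X_i=\theta+s_i\Sigma^{1/2}Z_i$, where $Z_i\sim N(0,I_p)$ and $s_i>0$
are all independent. Suppose that the $s_i$ have a fixed, known law with a
Lebesgue density and $E(s_i^{-2})<\infty$. If $n\to\infty$,
$\lambda_n\to\infty$ and $m\ge(1/2+\beta)n$ for a fixed $\beta>0$, then
\[
\inf_{\cT}\ \sup_{\theta,\ \delta(\Sigma)\le\Delta}
\TV\{\cL(\cT X),\cA_\Sigma^{\otimes m}\}\to1.
\]
\end{thm}

The infimum is over all randomized maps, with no linearity or invariance
imposed. The theorem covers the multivariate $t$ law with any fixed
number of degrees of freedom. In this regime the center therefore costs
one observation for normal data, and half of the sample for $t$ data.
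Together, the two theorems give a phase transition.

\begin{coro}\label{phase}
Let $n,p\to\infty$. If $m\le n/2$, then $\mathcal D_n(m)=0$. If
$m/n\to r\in(1/2,1)$, then
\[
\mathcal D_n(m)\to
\begin{cases}
0,&\text{if }\min(p/n^2,\Delta/n)\to0,\\
1,&\text{if }\min(p/n^2,\Delta/n)\to\infty.
\end{cases}
\]
\end{coro}

\section{Tests for sphericity}

The scatter matrices that cause the loss in Theorem \ref{lower} are far
from spherical. A single term of the Kendall-type statistic of Feng (2015)
detects them. Let $\cT$ be the simulator of Theorem \ref{upper} for
$\Delta=\sqrt n$; it exists for every sequence $p\to\infty$. Given any test
$\phi$ of (\ref{test}) based on $m$ oracle signs, define
\[
\tilde\phi(X)=\max\big[\phi(\cT X),\
1\{p(U_{12}^TU_{34})^2>n^{1/4}\}\big].
\]

\begin{coro}\label{sph}
Let $n,p\to\infty$ at arbitrary rates, and let $m=n-o(n)$ be the output
size of $\cT$. There is a sequence $\varepsilon_n\to0$ such that, for all
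$\phi$, $\theta$ and $F$,
\begin{itemize}
\item[(i)] under $H_0$,
$|E\tilde\phi(X)-\int\phi\,d\cA_{I_p}^{\otimes m}|\le\varepsilon_n$;
\item[(ii)] for every positive definite $\Sigma$,
$E\tilde\phi(X)\ge\int\phi\,d\cA_\Sigma^{\otimes m}-\varepsilon_n$.
\end{itemize}
\end{coro}

So the known-center critical values and power bounds of any sign test,
taken at sample size $m$, remain asymptotically valid with an unknown
center.

\section{Discussion}

The order $p\asymp n^2$, which arose in the analysis of one statistic at
the spatial median, is the threshold for reproducing oracle signs by any
method. Theorem \ref{lower} concerns their joint law in the worst case. It
does not say that every inference problem loses half of the sample, as
Corollary \ref{sph} illustrates. We have not determined the behaviour when
$\lambda_n$ has a finite positive limit. Our results are asymptotic: we
give no rate for the $o(n)$ loss and report no numerical study, and the
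choice of $\kappa$, $\alpha$ and $K$ in small samples remains open.

\section{Appendix}

\noindent{\bf Appendix A: Auxiliary Lemmas}

\medskip
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the
Frobenius norm. The map $\off$ sets the diagonal to zero, so
$\|\off(A)\|\le2\|A\|$. Constants $c,C$ may change from line to line. We
write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $\TV\le H$, and we
apply distances to random variables through their laws. If two processes
have conditional squared Hellinger distance at most $h$ at each of $n$
steps, for every history, then their laws satisfy $H^2\le nh$. The formula
for a normal shift gives
\begin{equation}\label{noise}
H^2(xe^{\tau\xi},e^{\tau\xi})\le8(x-1)^2/\tau^2
\qquad(x>0,\ 0<\tau\le1).
\end{equation}
We also use standard bounds for an $a\times b$ standard normal matrix $Z$.
We have $E\|Z\|^4\le C(a+b)^2$. As $a\to\infty$, with probability tending
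to one, $\|Z\|^2\le C(a+b)$, and $\|ZZ^T/b-I\|\le C\sqrt{a/b}$ if $a\le b$.

The first lemma replaces a uniform direction by a normal vector.

\begin{lemma}\label{sphere}
Let $u$ be uniform on the sphere and independent of $\chi$ and $\xi$, and
let $e$ be a unit vector. If $\tau\le1$, $p\tau^2\to\infty$ and
$a\downarrow0$, then
\[
H^2\{e^{\tau\xi}\chi(u+ae),\ e^{\tau\xi}(\chi u+ae)\}=o(a^2).
\]
\end{lemma}

\proof
Put $\rho=\chi e^{\tau\xi}$. The two vectors are $\rho(u+ae)$ and
$\rho(u+be)$, with $b=a/\chi$. Since $P(\chi<2a)\le Ca^4$, we may redefine
$b=\min(a/\chi,1/2)$. Let $h=\sqrt p(b-a)$. Then $h/a$ is bounded in $L^4$
and converges in law to $N(0,1/2)$.

For fixed $|b|\le3/4$, write $u+be=t_b(S)S$ with $\|S\|=1$. Then
\[
t_b(s)=b\,e^Ts+w_b(s),\qquad w_b(s)=\{1-b^2+b^2(e^Ts)^2\}^{1/2},
\]
and $S$ has density $f_b=t_b^{p-1}/w_b$ with respect to the uniform law.
Hence $|\partial_b\log t_b|\le C$ and $|\partial_b^2\log f_b|\le Cp$. Let
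$\ell_b=\partial_b\log f_b$. For $|b|\le1/2$ and $x=\pm1/(4\sqrt p)$,
\[
1=\int f_{b+x}\ge\int f_b\exp(x\ell_b-Cpx^2).
\]
It follows that $\int\ell_b^4f_b\le Cp^2$, and so
$\|\partial_b^2\sqrt{f_b}\|_{L^2}\le Cp$.

In the second vector, replace the factor $t_b(S)$ by $t_a(S)$. Applying
(\ref{noise}) given $(\chi,S)$ shows that this costs at most
$CE(b-a)^2/\tau^2=o(a^2)$ in $H^2$. Both vectors are now the same function
of $(\rho,S)$. Given $\rho$, the density of $S$ is $f_a$ for the first and
$E(f_b\mid\rho)$ for the second. By Taylor's formula,
\[
\sqrt{f_b}=\sqrt{f_a}\{1+(b-a)\ell_a/2\}+r_b,\qquad
\|r_b\|_{L^2}\le Ch^2.
\]
The conditional Minkowski inequality and $|\sqrt y-1|\le|y-1|$ give
\[
\big|\sqrt{E(f_b\mid\rho)}-\sqrt{f_a}\big|\le
\sqrt{f_a}\,\big|E\{(b-a)\ell_a+(b-a)^2\ell_a^2/4\mid\rho\}\big|
+E(r_b^2\mid\rho)^{1/2}.
\]
The remaining squared distance is thus at most
$CE\{E(h\mid\rho)^2\}+CEh^4$, where $Eh^4=O(a^4)$. By (\ref{noise}),
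$(\chi,\rho)$ is within $o(1)$ in total variation of the independent pair
$(\chi,e^{\tau\xi})$. Since $h/a$ is bounded in $L^4$ and its mean tends
to zero, $E(h/a\mid\rho)\to0$ in $L^1$, and then in $L^2$.
\hfill$\Box$

\medskip
The second lemma shows that random signs hide a small adaptive drift. We
identify a sign vector $\eta$ with the corresponding diagonal matrix.

\begin{lemma}\label{flip}
Let $m\le n$, $cn\le q\le p$, $L\to\infty$ and $p/(nq)\le e^{-L}$. Let $G$
be an $m\times p$ matrix whose row $G_k$, given the earlier rows, has law
$N(\sum_{j<k}B_{kj}G_j,I_p)$. Suppose that $B_{kj}$ is a function of the
first $q$ coordinates of $G_1,\ldots,G_{k-1}$, unchanged when any of these
rows changes sign. Suppose also that
\begin{equation}\label{B4}
\sum_{j<k}B_{kj}^4\le L^{3/2}/(nq)^2
\end{equation}
always holds. Then, for independent uniform signs $\eta$, the total
variation distance between $\eta G$ and a standard normal matrix tends to
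zero, uniformly over such $B$.
\end{lemma}

\proof
Put $a=L^{3/4}$, and note that $L\le\log n$. Regard $B$ as a strictly lower
triangular matrix with rows $B_k$. By the Cauchy--Schwarz inequality,
\[
\|B\|_F^2\le a/q\to0,\qquad \sum_k\|B_k\|^4\le a^2/(nq^2).
\]
We have $G=(I-B)^{-1}Z$ with $Z$ standard normal. Split $G=(G',G'')$ and
$Z=(Z',Z'')$ after column $q$. Then $B$ and $G'$ are functions of $Z'$, and
$E\|G'\|^4\le Cq^2$. The rows $\mu_k$ of $BG'$ therefore satisfy
\[
E\sum_k\|\mu_k\|^2\le Ca,\qquad E\sum_k\|\mu_k\|^4\le Ca^2/n.
\]

{\it The first $q$ columns.} The equal mixture of $N(\pm\mu,I)$ has
chi-square divergence $\cosh\|\mu\|^2-1$ from $N(0,I)$. Its
Kullback--Leibler divergence is thus at most $\|\mu\|^4/2$. By the chain
rule and convexity, the divergence of $\eta G'$ from the standard normal
law $\Phi$ is at most $Ca^2/n\to0$.

{\it The posterior of the signs.} Let $\nu$ be the law of $\eta$ given
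$\eta G'$, and let $\nu_0$ be the uniform law. Then
\[
E\,\KL(\nu\|\nu_0)\le\KL\{\cL(\eta,\eta G')\|\nu_0\otimes\Phi\}
=\KL\{\cL(G')\|\Phi\}=\tfrac12E\sum_k\|\mu_k\|^2\le Ca.
\]
Hence $E\,\nu(d\nu/d\nu_0>e^{L/4})\le4(Ca+1)/L\to0$. With probability
tending to one, $\nu$ is therefore within $o(1)$ in total variation of a
law $\nu_1\le2e^{L/4}\nu_0$.

{\it The other columns.} Fix $\eta G'$, which determines $B$. Given also
$\eta$, the columns of $\eta G''$ are independent copies of
$(I-B_\eta)^{-1}z$, where $B_\eta=\eta B\eta$ and $z\sim N(0,I_m)$. Let
$f_\eta$ be their density and $\varphi$ the density of $z$. For two sign
vectors, put $\sigma=\eta\eta'$,
\[
N=(I-B_\eta-B_{\eta'})^{-1},\qquad
D=B_\eta^TB_{\eta'}+B_{\eta'}^TB_\eta.
\]
The matrices $I-B_\eta$, $I-B_{\eta'}$ and $N$ have determinant one, so a
normal integral gives
\[
\int f_\eta f_{\eta'}/\varphi=\det(I-N^TDN)^{-1/2}.
\]
Let $J$ be $p-q$ times the logarithm of this quantity. We have
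$\|D\|_F\le2\|B^T\sigma B\|_F$ and $\|NN^T-I\|_F\le C\|B\|_F$. Expanding
the log determinant,
\[
|J|\le p\Big|\sum_{j<k}B_{kj}^2\sigma_j\sigma_k\Big|
+Cp\|B\|_F\|B^T\sigma B\|_F.
\]
Under $\nu_0\otimes\nu_0$ the $\sigma_k$ are independent uniform signs, and
$E\|B^T\sigma B\|_F^2=\sum_k\|B_k\|^4$. Since $q\ge cn$, both terms have
$L^2$ norm at most $Ca^{3/2}p/(nq)\le Ca^{3/2}e^{-L}$. By the Bonami and
Kahane--Khintchine inequalities, their $L^r$ norms are at most $r$ times
their $L^2$ norms for $r\ge1$. Summing the exponential series gives
$E|e^J-1|\le Ca^{3/2}e^{-L}$. Consequently the chi-square divergence of the
$\nu_1$-mixture from the standard normal law is
\[
\iint(e^J-1)\,d\nu_1\,d\nu_1\le Ca^{3/2}e^{-L/2}\to0.
\]
With the bound for $\eta G'$, this proves the lemma.
\hfill$\Box$

\medskip
For fixed $\kappa$ and $\lambda_n\to0$, both cases of Step 1 give
\begin{equation}\label{qcond}
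\min(p,cn)\le q\le p,\qquad p/(nq)\to0,\qquad L\to\infty,\qquad
\tau\to0,\qquad q\tau^2\to\infty.
\end{equation}
The third lemma analyses Step 4.

\begin{lemma}\label{rec}
Assume (\ref{qcond}) and fix $K\ge8$. Let $Q(x)=x^TMx\ge0$ depend only on
$x_{[q]}$, with $\tr M=p$ and $\tr(M^2)=O(p^2/q)$. Let
$V_0,v_0,R_1,\ldots,R_m$ be positive constants with
\[
\log(V_0/v_0)=O(\tau),\qquad R_k^2\ge nv_0/(2K).
\]
Apply Step 4 to $X_k=R_ku_k$ and an independent
$\hat\theta_0\sim N(0,v_0I_p/p)$. The output is within $2/K+o(1)$ in total
variation of $m$ independent uniform directions.
\end{lemma}

\proof
Define a \emph{normal version} of the recursion by replacing $\tilde Y_k$
with $e^{\tau\xi_k}Y_k$, where
\[
Y_k=R_kZ_k/\sqrt p-\hat\theta_{k-1},\qquad Z_k\sim N(0,I_p).
\]
In both versions the output is $\eta_kU(\tilde Y_k)$. We show that the
normal version satisfies the conclusion, and that in it
\begin{equation}\label{stay}
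P\big(\max_k\|\hat\theta_k\|^2\le C_1v_0\big)\to1
\end{equation}
for a constant $C_1$. This suffices. Indeed, stop both versions when
$\|\hat\theta_k\|^2$ first exceeds $C_1v_0$. Before stopping, Lemma
\ref{sphere} applies with $a^2=\|\hat\theta_{k-1}\|^2/R_k^2\le C/n$. Each
step then contributes $o(1/n)$ to $H^2$, uniformly in the history. The
stopped processes are close in total variation, and by (\ref{stay}) so are
the unstopped ones.

{\it The case $p\le n/K^4$.} Here $\hat\theta_k=\hat\theta_0$, and
$\|\hat\theta_0\|^2\le2v_0$ with probability tending to one. Condition on
such a value of the norm. Let $\chi_*^2$ be the chi-square divergence of
$(\eta_k\sqrt pY_k/R_k)_{k\le m}$ from the standard normal law. Let
$\hat\theta_0'$ be an independent copy of $\hat\theta_0$, and let $\rho$ be
the cosine of the angle between them. Then
\[
1+\chi_*^2=E\prod_k\cosh(p\,\hat\theta_0^T\hat\theta_0'/R_k^2)
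\le E\exp(8K^2p^2\rho^2/n)\le(1-16K^2p/n)^{-1/2}.
\]
The last step holds because the even moments of $\sqrt p\rho$ are at most
those of $N(0,1)$. The total variation distance is thus at most $2/K$.

{\it The case $p>n/K^4$.} Now $q\ge cn$. Define the constants
\[
\sigma_k^2=R_k^2+v_{k-1},\qquad
\gamma_k=v_{k-1}/\sigma_k^2\le2K/n,\qquad v_k=(1-\gamma_k)v_{k-1},
\]
and write $\hat\gamma_ke^{\tau\xi_k}=\gamma_k(1+d_k)$. Condition on all
$\xi_k$. Given $Y_1,\ldots,Y_k$, the vector $\hat\theta_k$ has law
$N(\mu_k,v_kI_p/p)$, where
\[
\mu_0=0,\qquad \mu_k=(1-\gamma_k)\mu_{k-1}+\gamma_kd_kY_k.
\]
This is the Kalman recursion. It follows by induction, because the
increment $\hat\theta_k-\hat\theta_{k-1}$ is a function of
$Y_1,\ldots,Y_k$. Hence $G_k=\sqrt pY_k/\sigma_k$ has conditional law
$N(\sum_{j<k}B_{kj}G_j,I_p)$, with
\[
B_{kj}=-d_j\frac{v_{j-1}}{\sigma_j\sigma_k}\prod_{j<l<k}(1-\gamma_l),
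\qquad |B_{kj}|\le2K|d_j|/n.
\]
The variable $d_j$ depends on $G$ only through $Q(G_1),\ldots,Q(G_j)$.

We first bound the $d_j$, as functions of $(G,\xi)$, under the law $P_0$
for which $G$ is standard normal and independent of $\xi$. Put
\[
z_k=\log\{Q(G_k)/p\}+2\tau\xi_k,\qquad r_k=\log(V_k/v_k).
\]
Since $E\{Q(G_k)/p-1\}^4\le C/q^2$ and $n\tau^4\to0$, we have
$\sum_k(z_k^4+\tau^4\xi_k^4)=O_P(n\tau^4)=o_P(1)$. As long as
$|r_{k-1}|\le1$ and $|z_k|\le1$, for large $n$,
\[
\hat\gamma_k=\gamma_ke^{r_{k-1}-z_k},\qquad
|r_k-r_{k-1}|\le C(|r_{k-1}|+|z_k|)/n.
\]
Gronwall's inequality gives $\max_k|r_k|=O_P(\tau)$. As
$1+d_k=\exp(r_{k-1}-z_k+\tau\xi_k)$, it follows that
$\sum_kd_k^4=O_P(n\tau^4)$. So $P_0(\mathcal E)\to1$, where
\[
\mathcal E=\Big\{\sum_kd_k^4\le n\tau^4L^{1/4},\ \|G\|^2\le Cp\Big\}.
\]

On $\mathcal E$, (\ref{B4}) holds for large $n$. Define a truncated law by
setting the rows of $B$ to zero from the first row at which the partial
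sum in (\ref{B4}) exceeds its bound. Lemma \ref{flip} applies to this law
for every value of $\xi$. The event $\mathcal E$ is invariant under sign
changes of rows, so its probability under the truncated law also tends to
one. The truncated and untruncated laws have the same density on
$\mathcal E$. Hence, in the normal version, $P(\mathcal E)\to1$ and
$\eta G$ is within $o(1)$ of a standard normal matrix. The outputs are
$U(\eta_kG_k)$. Finally, on $\mathcal E$,
\[
\|\hat\theta_k-\hat\theta_0\|^2\le
p^{-1}\|G\|^2\sum_j(1+d_j)^2\gamma_jv_{j-1}\le Cv_0
\]
for all $k$, which gives (\ref{stay}).
\hfill$\Box$

\medskip
The last lemma is the source of the constant $1/2$. It says that
substantially more than $n/2$ contrasts cannot stay uncorrelated under a
random change of variances. We use Corollary 2.4 of Rudelson and Vershynin
(2013): for a fixed nonzero matrix $B$, a fixed vector $y$ and independent
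uniform signs $\eta$,
\begin{equation}\label{RV}
P(\|B\eta-y\|<\|B\|_F/2)\le2\exp(-c\|B\|_F^2/\|B\|^2).
\end{equation}

\begin{lemma}\label{half}
Fix $\beta>0$, $C_2>0$ and a sequence $\omega_n\to0$. Let
$v\in(0,\infty)^n$ satisfy $\|v\|^2\le C_2n$, and
$\sum_{i\in T}v_i\ge n/C_2$ whenever $|T|\ge\beta n/2$. Let $A$ be an
$m\times n$ matrix with $m\ge(1/2+\beta)n$, $Av=0$, $\|A\|\le1+\omega_n$
and all row norms at least $1-\omega_n$. Let $b\in\{0,1\}^n$ have at most
$\omega_nn$ zeros, and put $\Xi=\diag(b_i\eta_i)$. There is $c>0$ such
that, for large $n$, all such $(v,A,b)$ and every $m\times m$ matrix
$\Gamma$,
\[
P\{\|\off(\Gamma+A\Xi A^T)\|\le c\}\le2e^{-cn}.
\]
\end{lemma}

\proof
Rescale so that $\|A\|=1$. For $u\in\{0,\pm1\}^m$, let $z=A^Tu$ and define
the matrix $B=B(u)$ by
\[
B_{ai}=A_{ai}(z_i-u_aA_{ai}).
\]
Then $\off(A\Xi A^T)u=\sum_ib_i\eta_iB^{(i)}$, where $B^{(i)}$ is the
$i$th column of $B$. We claim that, for some $c_1\in(0,1)$ and all large
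$n$, there is a $u$ for which at least $c_1n$ columns have norm at least
$c_1$.

Suppose the claim holds. As $\|z\|^2\le m\le n$, at least $c_1n/2$ of these
columns also have $b_i=1$ and $z_i^2\le4/c_1$. The matrix $(A_{ai}^2)$ has
row and column sums at most one, and hence norm at most one. So the chosen
columns form a matrix with norm at most $1+2/\sqrt{c_1}$ and squared
Frobenius norm at least $c_1^3n/2$. Condition on the other signs and apply
(\ref{RV}). Since $\|u\|\le\sqrt n$, the lemma follows.

If the claim fails, then along a subsequence
\begin{equation}\label{fail}
\max_u\sum_i\min\{1,\|B^{(i)}(u)\|^2\}=o(n).
\end{equation}
First let $u$ consist of independent uniform signs. Then
$E\|B^{(i)}\|^4\le3$, so (\ref{fail}) and uniform integrability give
\[
\sum_i\sum_{a\ne a'}A_{ai}^2A_{a'i}^2=\sum_iE\|B^{(i)}\|^2=o(n).
\]
Assign each column of $A$ to a row containing its largest absolute entry.
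Let $r_i$ be the sum of the other squared entries in column $i$. The inner
sum above is at least $r_i^2$, so $\sum_ir_i=o(n)$.

At most $n/2$ rows receive two or more columns. Thus at least $\beta n$
rows receive at most one. Since $\sum_ir_i=o(n)$ and the row norms tend to
one, there is a set $S$ of at least $\beta n-o(n)$ rows, each receiving
exactly one column $i(a)$, with $|A_{a,i(a)}|\to1$ uniformly.

Now let $u_a$ be the sign of $A_{a,i(a)}$ for $a\in S$, and zero otherwise.
Apply (\ref{fail}) to the entries $B_{a,i(a)}$. It shows that
$z_i=1+o(1)$ uniformly on a set $T$ of $|S|-o(n)$ columns. Because
$\|z\|^2\le|S|$, we get $\sum_{i\notin T}z_i^2=o(n)$. Therefore
\[
0=z^Tv\ge\{1-o(1)\}\sum_{i\in T}v_i-o(\sqrt n)\|v\|\ge n/C_2-o(n),
\]
a contradiction.
\hfill$\Box$

\vspace{0.5cm}
\noindent{\bf Appendix B: Proofs of the Theorems}

\medskip
\noindent{\bf Proof of Theorem 1}
Keep $\kappa,\alpha,K$ fixed for now. Stochastic orders below are uniform
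in $(\theta,\Sigma,F)$. We modify Steps 2 and 3, at a small cost in total
variation, until Lemma \ref{rec} applies.

\medskip\noindent{\it Step 1.}
Let $M$ be the matrix of the form $x\mapsto Q(\Sigma^{1/2}x)$, rescaled to
have trace $p$. Put $\epsilon^2=p^{-2}\tr\{(M-I)^2\}=p^{-2}\tr(M^2)-1/p$.
We show that, with asymptotic probability arbitrarily close to one for a
large enough constant $C_0$ depending on $\kappa$,
\begin{equation}\label{gauge}
\epsilon^2\le C_0/\max(n,q).
\end{equation}

In case (a) we use Theorem 1.1 of Lau and Ramachandran (2025). It states
that, for $n_0\ge Cq/\varepsilon^2$ centered elliptical observations with
$q\times q$ scatter $\Sigma_q$, and $\varepsilon$ below an absolute
constant, Tyler's estimator, suitably scaled, satisfies
$\|\Sigma_q^{1/2}\hat\Sigma^{-1}\Sigma_q^{1/2}-I\|\le\varepsilon$ with
probability at least $1-e^{-c\varepsilon^2n_0}$. Take
$n_0=\lfloor\kappa n\rfloor$ and $\varepsilon^2=Cq/n_0$, which is allowed
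when $c_0$ is small. The $q$ nonzero eigenvalues of $M$ are then
$(p/q)\{1+O(\varepsilon)\}$. If $q=p$, this gives $\epsilon^2\le C/n_0$. If
$q<p$, it gives $\epsilon^2\le C/q$, and $q\asymp n$.

In case (b), $q\ge n$. Let $\Psi=W\Sigma W^T$. The ratio
$\tr\Psi/(q\,\tr\Sigma)$ has mean one and variance at most $2/q$, and
\[
E\,\tr(\Psi^2)=q\,\tr^2(\Sigma)+q(q+1)\tr(\Sigma^2)\le7q\,\tr^2(\Sigma).
\]
So $\epsilon^2\le\tr(\Psi^2)/\tr^2(\Psi)=O_P(1/q)$, as required.

Condition on a form $Q$ satisfying (\ref{gauge}). Steps 2--4 commute with
affine changes of coordinates applied to both the data and $Q$, and the
output does not change when $Q$ is rescaled. The map
$u\mapsto U(\Sigma^{1/2}u)$ takes the uniform law to $\cA_\Sigma$. We may
therefore assume that $\theta=0$, $\Sigma=I$ and $Q(x)=x^TMx$. After a
rotation, $Q$ depends only on $x_{[q]}$. For uniform $u$, the moments of
normal quadratic forms and (\ref{qcond}) give
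\begin{equation}\label{mom}
E\{Q(u)-1\}^2\le2\epsilon^2,\qquad E\{Q(u)-1\}^4\le C\epsilon^4,\qquad
\epsilon+p^{-1/2}=o(\tau).
\end{equation}

\medskip\noindent{\it Step 2.}
Every value of $Q$ in this step is multiplied by its own lognormal
variable. Replace $Q$ by $\|\cdot\|^2$ in these evaluations, in order. By
(\ref{noise}) and (\ref{mom}), doing so in the weights costs at most
$C(\alpha n\epsilon^2)^{1/2}\le C(C_0\alpha)^{1/2}$ in total variation.
After that, $\sum w_jh_j$ and $h_0$ have uniform directions. The last two
replacements therefore cost $O(\epsilon/\tau)=o(1)$.

Let $r_j$ be the sum of the two squared radii in pair $j$, and let
$S=\sum_{j\ge1}1/r_j$. We can write
\[
4\|h_j\|^2=r_j(1-\rho_j),\qquad 4\|c_j\|^2=r_j(1+\rho_j),
\]
where $|\rho_j|$ is at most the absolute cosine between the two uniform
directions. The weights are proportional to
$W_j=e^{\xi_j}/\{r_j(1-\rho_j)\}$. Given the radii, for large $p$,
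\[
E\sum_jW_j^2r_j\le CS,\qquad E\sum_jW_j^2r_j|\rho_j|\le CS/\sqrt p.
\]
Put $\bar\xi=S^{-1}\sum_j\xi_j/r_j=O_P(1)$. By Jensen's inequality,
\[
\sum_jW_j\ge Se^{\bar\xi}/2,\qquad
\sum_jW_j^2\|h_j\|^2\ge Se^{2\bar\xi}/8.
\]
Hence $b=\sum w_j^2\|h_j\|^2$ is $O_P(1/S)$, and
$\sum w_j^2\|c_j\|^2=b\{1+O_P(p^{-1/2})\}$. Given the $\xi_j$ and the Gram
matrix of each pair, the directions of the $c_j$ are independent and
uniform. The same is true of the $h_j$. A variance calculation now shows
that both $\|\sum w_jc_j\|^2$ and $\|\sum w_jh_j\|^2$ equal
$b\{1+O_P(p^{-1/2})\}$.

Choose $t>0$ with $P(R<t)\le\alpha\le P(R\le t)$. With probability tending
to one, at least $\alpha^3n/2$ pairs have both radii at most $t$. Then
$S\ge\alpha^3n/(4t^2)$, and so
\begin{equation}\label{small}
V_0=O_P(t^2/n).
\end{equation}

Next we make $\hat\theta_0$ conditionally normal. We have
\[
\|\hat\theta_0\|^2/V=a+2\rho\sqrt a\,e^{\tau\xi''/2}+e^{\tau\xi''},
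\]
where $a=\|\sum w_jc_j\|^2/V=1+O_P(\tau)$, and $\rho=O_P(p^{-1/2})$ is the
cosine between $\sum w_jc_j$ and $h_0$. Thus $v_0=\|\hat\theta_0\|^2$
satisfies $\log(V_0/v_0)=O_P(\tau)$. Given $(a,\rho,V)$, the variable
$\tau^{-1}\log v_0$ is a function of $\xi''$. Its derivative tends to $1/2$
in probability, uniformly on compact sets. By a change of variables, its
conditional law is within $o_P(1)$ in total variation of a normal law with
variance $1/4$. Adding the independent variable
$2\tau^{-1}\log\chi=o_P(1)$ therefore changes that law by $o_P(1)$. Given
$V_0$, the vector $\hat\theta_0$ is spherical. So we may replace
$\hat\theta_0$ by $\chi\hat\theta_0$ at a cost $o(1)$. Given $(V_0,v_0)$,
the new $\hat\theta_0$ has law $N(0,v_0I/p)$.

\medskip\noindent{\it Step 3.}
By (\ref{small}), the event $16nV_0/K<t^2$ has asymptotic probability
arbitrarily close to one for large $K$. Work on this event and condition
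on $(V_0,v_0,\hat\theta_0)$. Put $y=\{K/(nV_0)\}^{1/2}\hat\theta_0$. Then
\[
Q(y)=O_P(1/n),\qquad
\|My\|^2/p=O_P\{(\epsilon^2+1/p)/n\}=o_P(1/n).
\]
An observation $Ru$ is retained with probability $\psi(x')$, where
\[
x=KR^2/(nV_0),\qquad x'=Q(\sqrt x\,u-y)=xQ(u)-2\sqrt x\,u^TMy+Q(y).
\]
We replace $\psi(x')$ by $\psi(x)$. The Hellinger distance between the two
Bernoulli laws is at most $\pi|x-x'|/2$.

The event $x\le16$ implies $R<t$, so it has probability at most $\alpha$.
For such $x$, the mean of $(x-x')^2$ over $u$ is at most
$C\epsilon^2+o_P(1/n)$. If $x>16$, $Q(y)\le1/4$ and $Q(u)\ge1/4$, then
$\sqrt{x'}\ge3/2$ and both retention probabilities equal one. By
(\ref{mom}), $P\{Q(u)<1/4\}\le C\epsilon^4$. Summing over observations, the
cost in $H^2$ is at most
\[
Cn\alpha\epsilon^2+Cn\epsilon^4+o_P(1)\le CC_0\alpha+o_P(1).
\]
After this replacement, every observation with $R\ge t$ is retained. So at
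least $m$ are retained with probability tending to one, and each of them
has $R^2>nV_0/K$.

\medskip\noindent{\it Step 4.}
Condition on $V_0$, $v_0$, the radii of the observations entering Step 3,
and the retention decisions. The retained directions are independent and
uniform, and they are independent of $\hat\theta_0\sim N(0,v_0I/p)$. Since
$\log(V_0/v_0)=O_P(\tau)$, Lemma \ref{rec} applies outside an event of
arbitrarily small probability. The total error is therefore at most
\[
P\{(\ref{gauge})\text{ fails}\}+C(C_0\alpha)^{1/2}
+P(16nV_0\ge Kt^2)+2/K+o(1),
\]
where $C$ is absolute and $V_0$ is that of the modified Step 2. Given
$\kappa$, choose $C_0$ large, then $\alpha\le\kappa$ small, then $K$ large.
The upper limit of the worst-case error is then at most $\kappa$, while
$m\ge(1-6\kappa)n-1$. Letting $\kappa\to0$ slowly enough completes the
proof.
\hfill$\Box$

\vspace{0.3cm}
\noindent{\bf Proof of Theorem 2}
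Discarding outputs cannot increase the distance, so we may assume
$m\le n$. Because $\lambda_n\to\infty$, we can choose integers $k$ and
numbers $\epsilon>0$ with
\[
\max(n,p/\Delta)=o(k),\qquad k=o(p/n),\qquad n/p=o(\epsilon^2),\qquad
k\epsilon^2\to0.
\]

\noindent{\it A prior and an event.}
Let $\Sigma^{-1}$ have the Wishart law $W_p(p+k,I)$. The inverse Wishart
moments (von Rosen 1988) give
\[
E\,\tr\Sigma=p/(k-1),\qquad \var(\tr\Sigma)=O(p^2/k^4),\qquad
E\,\tr(\Sigma^2)=O(p^2/k^3).
\]
So $\delta(\Sigma)=O_P(p/k)$ and $P\{\delta(\Sigma)\le\Delta\}\to1$.

Given $m$ unit vectors, multiply them by $\sqrt{p/k}$ and use them as the
rows of a matrix $Y$. For a sequence $\omega\to0$, define
\[
\mathcal E_\Sigma=\{\|Y\Sigma^{-1}Y^T/p-I\|\le\omega,\quad
\|\off(Y\Sigma^{-1}Y^T/p)\|\le\omega\epsilon\}.
\]
For oracle signs, $Y\Sigma^{-1}Y^T=DZZ^TD$, where $Z$ is standard normal
with rows $Z_a$, and $D$ is diagonal with
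$D_{aa}^2=(p/k)/(Z_a^T\Sigma Z_a)$. Since
$m\,\tr(\Sigma^2)/\tr^2(\Sigma)=O_P(n/k)$, Chebyshev's inequality gives
$\|D-I\|=o_P(1)$. Also $\|ZZ^T/p-I\|=O_P(\sqrt{n/p})=o_P(\epsilon)$. Hence,
if $\omega\to0$ slowly enough, $\mathcal E_\Sigma$ has probability tending
to one for oracle signs. It remains to show that its probability tends to
zero for the output of any simulator, under a suitable prior on $\theta$.

Give $\theta$ an independent normal prior with a sufficiently large
variance, depending on $n$. Up to an error $1/n$ in total variation, $X_1$
is then independent of $\Sigma$ and of all the $(s_i,Z_i)$. We may thus
assume that the simulator uses only the differences $X_i-X_1$.

\medskip\noindent{\it Hidden signs in the scales.}
Let $f$ be the density of $\log s_i^2$, and put
$h=\log\{(1+\epsilon)/(1-\epsilon)\}$. Define $g(x)=\min\{f(x),f(x+h)\}$ on
$\bigcup_{j\in\mathbb Z}[2jh,(2j+1)h)$, and $g=0$ elsewhere. Then
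$f-g-g(\cdot-h)$ is nonnegative, and its integral is at most
$\int|f(x+h)-f(x)|\,dx\to0$. We can therefore write
\[
s_i^2=t_i^2(1+\epsilon b_i\eta_i),
\]
where $b_i\in\{0,1\}$, $P(b_i=0)\to0$, and the uniform signs $\eta_i$ are
independent of $(t,b)$. Let $v_i=1/t_i$. By the law of large numbers and
$E(s_i^{-2})<\infty$, the vectors $v$ and $b$ meet the conditions of Lemma
\ref{half} with probability tending to one. Condition on such a value of
$(t,b)$.

Put $N=n-1$. Let $O$ be an $N\times n$ matrix whose rows form an
orthonormal basis of $v^\perp$. Regard $X$ as an $n\times p$ matrix. The
differences are equivalent to $T=O\,\diag(v)X$. Given $(\Sigma,\eta)$, the
matrix $T$ is centered normal with covariance $\Psi\otimes\Sigma$, where
\[
\Psi=I+\epsilon O\Xi O^T,\qquad \Xi=\diag(b_i\eta_i).
\]

\noindent{\it The data say little about these signs.}
After integrating out $\Sigma$, the density of $T$ given $\eta$ is a
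constant multiple of
\[
\det(\Psi)^{(k+N)/2}\det(\Psi+TT^T)^{-(p+k+N)/2}.
\]
The same density arises by drawing $\Omega\sim W_N(k+N,\Psi^{-1})$ and then
$p$ independent columns from $N(0,\Omega^{-1})$. This is the dual
representation of the matrix $t$ law (Dickey 1967). By data processing,
the mutual information satisfies
\begin{equation}\label{info}
\mathcal I(\eta;T,Y)=\mathcal I(\eta;T)
\le\max_\eta\KL\{W_N(k+N,\Psi^{-1})\,\|\,W_N(k+N,I)\}
\le Ckn\epsilon^2=o(n).
\end{equation}
Since $n=o(k)$ and $k=o(p)$, the representation also shows that $S=TT^T$
satisfies
\begin{equation}\label{gram}
\|(k/p)S-I\|=o_P(1).
\end{equation}

\noindent{\it A successful output yields nearly uncorrelated contrasts.}
Let $d=p+k+N$, so that $d/p\to1$. By conjugacy, given $(T,Y,\eta)$,
\[
Y\Sigma^{-1}Y^T\sim W_m(d,\Gamma_\eta),\qquad
\Gamma_\eta=Y(I+T^T\Psi^{-1}T)^{-1}Y^T.
\]
Thus $\|Y\Sigma^{-1}Y^T/d-\Gamma_\eta\|\le C\sqrt{n/p}\,\|\Gamma_\eta\|$
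with probability tending to one. From now on, work on $\mathcal E_\Sigma$
and outside an event of vanishing probability, so that all $o(\cdot)$
terms are deterministic. We obtain
\begin{equation}\label{gam}
\|\Gamma_\eta-I\|=o(1),\qquad \|\off(\Gamma_\eta)\|=o(\epsilon).
\end{equation}

Write $Y=A_0T+Y_\perp$ with $Y_\perp T^T=0$. The Woodbury identity gives
\[
\Gamma_\eta=Y_\perp Y_\perp^T+A_0(S^{-1}+\Psi^{-1})^{-1}A_0^T.
\]
Since $\|S^{-1}\|=o(1)$, (\ref{gam}) implies $\|A_0\|\le1+o(1)$. It also
implies that the rows of $Y_\perp$ have bounded norm. The rows of $Y$ have
squared norm $p/k\to\infty$, so by (\ref{gram}) every row of $A_0$ has norm
$1+o(1)$. Hence $A=A_0O$ satisfies the conditions of Lemma \ref{half}.

Let $\Gamma_0=Y(I+T^TT)^{-1}Y^T$. We have
\[
(S^{-1}+\Psi^{-1})^{-1}-(S^{-1}+I)^{-1}
=S(I+S)^{-1}(\Psi-I)(\Psi+S)^{-1}S,
\]
which differs from $\Psi-I$ by $o(\epsilon)$ in norm. So
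$\|\Gamma_\eta-\Gamma_0-\epsilon A\Xi A^T\|=o(\epsilon)$, and (\ref{gam})
gives
\begin{equation}\label{last}
\|\off(\Gamma_0/\epsilon+A\Xi A^T)\|=o(1).
\end{equation}

\noindent{\it Conclusion.}
The matrices $A$ and $\Gamma_0$ are functions of $(T,Y)$. Let $\mathcal F$
be the event that $A$ satisfies the conditions of Lemma \ref{half} and that
the norm in (\ref{last}) is at most the constant $c$ of that lemma. We have
shown that $P(\mathcal E_\Sigma)\le P(\mathcal F)+o(1)$. If $\eta$ were
independent of $(T,Y)$, Lemma \ref{half} would give $\mathcal F$
probability at most $2e^{-cn}$. Fano's inequality and (\ref{info}) yield
\[
P(\mathcal F)\le\frac{\mathcal I(\eta;T,Y)+\log2}{cn-\log2}\to0.
\]
This proves the theorem.
\hfill$\Box$

\vspace{0.5cm}
\noindent{\bf Appendix C: Proofs of the Corollaries}

\medskip
\noindent{\bf Proof of Corollary 1}
For $m\le n/2$, use disjoint differences. If $\lambda_n\to0$, apply Theorem
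\ref{upper} and discard the extra outputs. If $\lambda_n\to\infty$, apply
Theorem \ref{lower} to a multivariate $t$ law, which is model
(\ref{model}) with $R_i=s_i\|Z_i\|$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary 2}
Let $J=p(U_{12}^TU_{34})^2$. Under $H_0$ we have $EJ=1$, so
$P(J>n^{1/4})\le n^{-1/4}$. Theorem \ref{upper} then gives (i). It also
gives (ii) when $\delta(\Sigma)\le\sqrt n$.

For any $\Sigma$, with independent $Z,Z'\sim N(0,I_p)$,
\[
\frac{J}{1+\delta(\Sigma)}\ \overset{d}{=}\
\frac{(Z^T\Sigma Z')^2}{\|\Sigma Z\|^2}\cdot
\frac{\|\Sigma Z\|^2}{\tr(\Sigma^2)}\cdot
\frac{\tr\Sigma}{Z^T\Sigma Z}\cdot\frac{\tr\Sigma}{Z'^T\Sigma Z'}.
\]
Each factor is bounded away from zero in probability, uniformly in $p$ and
$\Sigma$. The first is chi-square with one degree of freedom. The second
has Laplace transform at most $(1+2x)^{-1/2}$ at $x>0$. The reciprocals of
the last two have mean one. Hence $P(J>n^{1/4})\to1$ uniformly over
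$\delta(\Sigma)>\sqrt n$, which completes the proof of (ii).
\hfill$\Box$

\vspace{0.8cm}
\noindent{\bf References}

\begin{description}

\item \textsc{Axelrod, B., Garg, S., Han, Y., Sharan, V.} and
\textsc{Valiant, G.} (2022). On the statistical complexity of sample
amplification. arXiv:2201.04315.

\item \textsc{Banerjee, B.} and \textsc{Ghosh, A.~K.} (2024). Exact
distribution-free tests of spherical symmetry applicable to high
dimensional data. arXiv:2412.05608.

\item \textsc{Brown, R.~L., Durbin, J.} and \textsc{Evans, J.~M.} (1975).
Techniques for testing the constancy of regression relationships over
time. \textit{J. R. Statist. Soc. B} \textbf{37}, 149--192.

\item \textsc{Cai, T., Fan, J.} and \textsc{Jiang, T.} (2013).
Distributions of angles in random packing on spheres.
\textit{J. Mach. Learn. Res.} \textbf{14}, 1837--1864.

\item \textsc{Dickey, J.~M.} (1967). Matricvariate generalizations of the
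multivariate $t$ distribution and the inverted multivariate $t$
distribution. \textit{Ann. Math. Statist.} \textbf{38}, 511--518.

\item \textsc{D\"umbgen, L.} (1998). On Tyler's M-functional of scatter in
high dimension. \textit{Ann. Inst. Statist. Math.} \textbf{50}, 471--491.

\item \textsc{D\"urre, A., Vogel, D.} and \textsc{Tyler, D.~E.} (2014).
The spatial sign covariance matrix with unknown location.
\textit{J. Multivar. Anal.} \textbf{130}, 107--117.

\item \textsc{Elton, J.~H.} and \textsc{Gardner, A.~B.} (2022).
Householder meets Student. arXiv:2206.05585.

\item \textsc{Feng, L.} (2015). High dimensional rank tests for
sphericity. arXiv:1502.04558.

\item \textsc{Feng, L.} (2026). High-dimensional data analysis for
elliptically symmetric distributions. arXiv:2604.13944.

\item \textsc{Lau, L.~C.} and \textsc{Ramachandran, A.} (2025). Optimal
bounds for Tyler's M-estimator for elliptical distributions.
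arXiv:2510.13751.

\item \textsc{Le Cam, L.} (1964). Sufficiency and approximate sufficiency.
\textit{Ann. Math. Statist.} \textbf{35}, 1419--1455.

\item \textsc{Paindaveine, D.} and \textsc{Verdebout, T.} (2016). On
high-dimensional sign tests. \textit{Bernoulli} \textbf{22}, 1745--1769.

\item \textsc{Rudelson, M.} and \textsc{Vershynin, R.} (2013).
Hanson--Wright inequality and sub-gaussian concentration.
\textit{Electron. Commun. Probab.} \textbf{18}, no.~82.

\item \textsc{Sirki\"a, S., Taskinen, S., Oja, H.} and
\textsc{Tyler, D.~E.} (2009). Tests and estimates of shape based on
spatial signs and ranks. \textit{J. Nonparametr. Statist.} \textbf{21},
155--176.

\item \textsc{Tyler, D.~E.} (1987). A distribution-free M-estimator of
multivariate scatter. \textit{Ann. Statist.} \textbf{15}, 234--251.

\item \textsc{von Rosen, D.} (1988). Moments for the inverted Wishart
distribution. \textit{Scand. J. Statist.} \textbf{15}, 97--109.

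\item \textsc{Zou, C., Peng, L., Feng, L.} and \textsc{Wang, Z.} (2014).
Multivariate sign-based high-dimensional tests for sphericity.
\textit{Biometrika} \textbf{101}, 229--236.

\end{description}

\end{document}
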